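# Constrained Flocking with Arbitrary Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In asynchronous constrained flocking, each of $m>1$ agents senses its neighbors at times set by its own clock, projects their average onto a private convex set, and moves toward the result. Existing convergence theorems for this model need uniform bounds on the clock rates. This paper determines, for a fixed directed sensing graph, exactly when those bounds can be dropped. Call a graph *interlocked* if every cut is crossed by a directed cycle once the arcs across that cut are reversed. The projected way-point algorithm reaches a feasible consensus for all clocks and all closed convex sets with a common point if and only if the graph is interlocked. For linearly regular sets, its rate per round is then independent of the clocks. On every other strongly connected graph, the worst-case convergence time for scalar headings is exponential in the ratio of the clock rates. If constraints may tighten finitely often and sensing errors are summable over rounds, then no deterministic sensing-based algorithm succeeds on a graph that is not interlocked. Recognizing interlocked graphs is coNP-complete.

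## I. INTRODUCTION

Consensus algorithms enable a group of agents to agree on a value through local interactions. In constrained consensus [2], each agent has a private closed convex set, and the agreed value must lie in all of the sets. The standard algorithm averages and then projects. Its convergence is well understood when the interactions are uniformly frequent or reciprocal [2]–[5].

Liu, Nedić, and Başar [1] introduced a sensing-based version of the problem, building on the way-point model of Cao, Morse, and Anderson [6]. The agents exchange no messages, move continuously, and act at times set by their own clocks. Both papers assume that the gaps between an agent's successive events are bounded above and bounded away from zero. Thus no agent can act arbitrarily often while another is idle. Similar assumptions appear in the classical theory of asynchronous averaging [7], [8].

For iterations that contract a weighted maximum norm, no such assumption is needed [7], [9]. Averaging is not a contraction, and three agents can oscillate forever if the intervals between their interactions are unbounded [7], [10], [11]. On the other hand, robots that all see one another converge to a point under arbitrary clocks [12]. Results based on reciprocity or cut balance [5], [11], [13] do not cover the graphs in between, because even on a bidirectional graph an agent may sense its neighbor arbitrarily many times before being sensed back. Bounded and unbounded asynchrony are also known to differ for robots with limited visibility [14]. We are not aware of any characterization of the sensing graphs that tolerate arbitrary clocks, even without constraints.

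This paper gives that characterization. For a strongly connected graph there is only one obstruction: the agents can be placed on a circle, not all at one point, so that every arc points forward by less than half a turn. Without such a placement, the algorithm of [1] converges under arbitrary clocks, in any dimension, and with the componentwise projections also considered in [1]. With one, a wave of disagreement can circulate forever. Under the robustness requirements of Section IV, the same wave defeats every deterministic algorithm, because a slow neighbor cannot be told apart from a constrained one.

Several ideas are borrowed. The circulating wave extends the three-agent examples cited above. Counting sign changes around a cycle comes from cyclic feedback systems [15]. The argument against general algorithms follows the indistinguishability method of [16]. The backward Markov chain in Section V is the one underlying the absolute probability sequences of [1]. Hardness of deciding consensus for arbitrary products of given matrices, a different problem, was proved in [17].

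### A. Preliminaries

Let $[m]=\{1,\dots,m\}$. Norms are Euclidean, $P_Y$ is the projection onto a nonempty closed convex set $Y$, and $d(x,Y)$ is the distance to $Y$.

**Lemma 1:** Let $Q$ be a random vector with finitely many values, let $w=P_Y[EQ]$, and let $z\in Y$. Then
$$\|w-z\|\le E\|Q-z\|,\qquad \|w-z\|^2+E\|Q-w\|^2\le E\|Q-z\|^2 .$$

**Proof:** The first inequality follows from nonexpansiveness of $P_Y$. For the second, expand $\|(Q-w)+(w-z)\|^2$ and use $(EQ-w)'(w-z)\ge0$. ■

A *cut* of a directed graph $\mathbb G$ is a nonempty proper subset $S$ of its vertices. An arc is *crossing* if exactly one of its ends is in $S$. For any vertex set $S$, we write $\mathbb G^S$ for the graph obtained by reversing all crossing arcs.

### B. Organization

Section II describes the model. Section III states the characterization, the rates, and the complexity result. Section IV treats general algorithms. All proofs are in Section V.

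## II. ASYNCHRONOUS CONSTRAINED FLOCKING

The sensing graph $\mathbb G$ has vertex set $[m]$ and self-arcs at all vertices. An arc $(j,i)$ means that agent $i$ senses agent $j$, and $\mathcal N_i$ is the set of such $j$. Agent $i$ has a state $x_i(t)\in\mathbb R^n$ and a set $C_i=\bigcap_h C_{ih}$ with finitely many closed convex components. Throughout, $C=\bigcap_iC_i$ is nonempty.

The event times $t_{i1}<t_{i2}<\cdots$ of agent $i$ tend to infinity and are *otherwise arbitrary*. Until $t_{i1}$, the agent rests at its initial state $w_{i0}$. At $t_{ik}$ it computes the way-point
$$w_{ik}=P_{C_{ih_i(k)}}\Big[\sum_{j\in\mathcal N_i}a_{ij}(t_{ik})\,x_j(t_{ik})\Big]\tag{1}$$
and then moves according to
$$x_i(t)=(1-\mu_i(t))\,w_{i,k-1}+\mu_i(t)\,w_{ik},\qquad t\in(t_{ik},t_{i,k+1}],\tag{2}$$
where $\mu_i(t)\in[0,1]$ and $\mu_i(t_{i,k+1})=1$.

The weights in (1) sum to one and are at least some $\beta>0$. Every $T$ consecutive values of $h_i(k)$ include all components of $C_i$.

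The flocking model of [1] has $n=1$, $T=1$, equal weights $1/|\mathcal N_i|$, and continuous monotone motion. We call this the *heading model*. Our convergence results need neither continuity nor monotonicity of the motion. Our counterexamples have both.

Time will be measured in rounds. Set
$$s_0=\max_i t_{i1},\qquad s_r=\max_i\min\{t_{ik}:t_{ik}>s_{r-1}\},$$
and call $(s_{r-1},s_r]$ *round* $r$. Every agent has an event in each round. Some agent, called a *slow agent* of the round, has no event in $(s_{r-1},s_r)$. If all gaps between events are at most $\Gamma$, then a round lasts at most $\Gamma$.

The way-point $w_{ik}$ has *label* $(i,k)$ and *date* $t_{ik}$, with $t_{i0}=-\infty$. For $t\ge s_0$, the endpoints of the current moves have labels
$$L(t)=\{(i,k):t_{ik}\le t<t_{i,k+2}\}.$$
Progress is measured by
$$V(t)=\min_{z\in C}\ \max_{\alpha\in L(t)}\|w_\alpha-z\| .$$
By Lemma 1, the maximum is nonincreasing in $t$ for each $z\in C$. Hence, from time $t$ on, all states stay within $V(t)$ of a single point of $C$. In particular, $V(t)\to0$ implies that all states converge to one point of $C$.

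## III. FLOCKING WITH ARBITRARY CLOCKS

**Definition 1:** A cut $S$ is *locked* if some directed cycle of $\mathbb G^S$ contains a crossing arc. The graph $\mathbb G$ is *interlocked* if all of its cuts are locked.

This condition has a geometric form. Given $\phi:[m]\to\mathbb R/\mathbb Z$, the *advance* of an arc $(j,i)$ is the representative of $\phi(i)-\phi(j)$ in $[0,1)$. A *rotation* of $\mathbb G$ is a nonconstant $\phi$ for which every advance is less than $1/2$.

**Proposition 1:** A graph is interlocked if and only if it is strongly connected and has no rotation.

Connected bidirectional graphs are interlocked, and adding arcs preserves the property. A ring in which each agent senses its $q$ predecessors, with $1\le q<m/2$, has the rotation $\phi(i)=i/m$ and is not interlocked.

Mutual sensing is not necessary. On $\mathbb Z_7$, consider the arcs $i\to i+1,i+2,i+4$. The three successors of $i$ form a directed triangle. A rotation would place this triangle in a half-open semicircle and so collapse it to a point. Then $\phi(i+1)=\phi(i+2)$ for all $i$, so $\phi$ would be constant. This graph is therefore interlocked, whereas the graph with arcs $i\to i+1,i+2,i+3$ is not.

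**Theorem 1:**

(a) Suppose that $\mathbb G$ is interlocked. For every trajectory of (1)–(2), there is an $x_{ss}\in C$ such that $x_i(t)\to x_{ss}$ for all $i$. If, in addition, there is a $\kappa\ge1$ such that
$$d(x,C)\le\kappa\max_{i,h}d(x,C_{ih})\tag{3}$$
holds at all way-points, then
$$V(s_r)\le2V(s_0)\,e^{-r/(\kappa^2K_0)},\tag{4}$$
where $K_0$ depends only on $m$, $\beta$, and $T$.

(b) Suppose that $\mathbb G$ is not interlocked. For any admissible weights, some trajectory with $n=T=1$ fails to reach a consensus. If $\mathbb G$ is strongly connected, one can take all $C_i=[0,1]$ and arrange that no heading converges.

Condition (3) is the usual linear regularity condition. It holds for intervals with $\kappa=1$. The proof of Theorem 1 also settles the corresponding question about linear iterations.

**Corollary 1:** Let $A$ be an irreducible stochastic matrix with positive diagonal. At each step, replace some coordinates of $x$ by those of $Ax$, with every coordinate chosen infinitely often. All such iterations converge, from all initial vectors, if and only if the graph of $A$ is interlocked.

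The graph condition matters even when the clock bounds of [1] hold. Let $\mathcal K(\Gamma)$ be the least $r$ such that $V(s_r)\le V(s_0)/2$ for all trajectories of the heading model whose event gaps lie in $[1,\Gamma]$.

**Theorem 2:** Let $\mathbb G$ be strongly connected.

(a) If $\mathbb G$ is interlocked, then $\mathcal K(\Gamma)$ is bounded in $\Gamma$.

(b) Otherwise, there are $c,c'>0$, depending on $\mathbb G$, such that $e^{c\Gamma}\le\mathcal K(\Gamma)\le e^{c'\Gamma}$ for all large $\Gamma$.

(c) If $\mathbb G$ is bidirectional, the weights are equal, and $T=1$, then (4) holds under (3) with $K_0=O(m^{13})$, for arbitrary clocks and in any dimension.

**Theorem 3:** Deciding whether a strongly connected graph is interlocked is coNP-complete.

## IV. GENERAL SENSING-BASED ALGORITHMS

We next ask whether a different update rule could work on more graphs. In this section, states are scalar and constraints are intervals.

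In a *sensing-based algorithm*, an agent observes at each event its own heading, its current interval, and measurements of its neighbors' headings. It then deterministically selects a way-point in its current interval and moves by (2). It may know $\mathbb G$ and its own index, and it may remember all past observations. It has no other access to time.

The algorithm is *robust* if it reaches a consensus in the intersection of the final intervals, for all initial headings, event times, and motions, whenever the following two conditions hold:

- The intervals shrink finitely many times, and the final intervals have a common point. This models constraints that are not known in advance.
- The measurement errors in round $r$ are at most $\eta_r$, where $\sum_r\eta_r<\infty$.

We also consider fixed intervals and exact sensing. A *continuous memoryless rule* is a sensing-based algorithm whose way-point depends only on the current observation, continuously in the headings. It is *uniformly convergent* if it always reaches a consensus in $C$ and there is a $K$ with the following property: in every execution with all $C_i=[0,1]$, some interval of length $1/2$ contains all headings from time $s_K$ on.

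**Theorem 4:** The following are equivalent.

(a) $\mathbb G$ is interlocked.

(b) Algorithm (1), with equal weights and $T=1$, is robust on $\mathbb G$.

(c) Some sensing-based algorithm is robust on $\mathbb G$.

(d) Some continuous memoryless rule is uniformly convergent on $\mathbb G$.

## V. ANALYSIS

### A. Cuts and Rotations

Every $\phi$ can be written uniquely as $\phi=f+\frac12\mathbf 1_S$, where $f$ takes values in $[0,1/2)$. Consider an arc $(u,v)$ of $\mathbb G^S$. If it is not crossing, the corresponding arc of $\mathbb G$ has advance $f(v)-f(u)$ modulo $1$. If it is crossing, that advance is $\frac12+f(u)-f(v)$. This gives two facts.

- **(A1)** All advances lie in $[0,1/2)$ if and only if $f$ is nondecreasing along all arcs of $\mathbb G^S$ and strictly increasing along the crossing ones.
- **(A2)** For a graph without self-arcs, all advances lie in $(0,1/2)$ if and only if $f$ is strictly increasing along all arcs of $\mathbb G^S$.

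**Proof of Proposition 1:** If $\mathbb G$ is not strongly connected, some cut has crossing arcs in at most one direction, so it is not locked. If $\phi$ is a rotation, add a constant so that both half-circles are occupied. Then $S$ is a cut, and (A1) shows that it is not locked.

Conversely, suppose that $S$ is not locked. Number the strong components of $\mathbb G^S$ in topological order by distinct values in $[0,1/2)$. Every crossing arc joins different components, so (A1) gives a rotation. ■

**Proof of Theorem 3:** A cut that is not locked can be checked in polynomial time, so the problem is in coNP.

We use Klostermeyer's theorem [18]: it is NP-complete to decide whether a directed graph $\mathbb H$ without self-arcs has a vertex set $S$ for which $\mathbb H^S$ is acyclic. By (A2), such a set exists if and only if some $\phi$ gives all arcs of $\mathbb H$ advances in $(0,1/2)$. We may assume that $\mathbb H$ has an arc and no isolated vertices.

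Add to $\mathbb H$ two vertices joined by an arc $(a,b)$. For each arc $e$ of $\mathbb H$, form a sequence $u_0,\dots,u_9$ with $(u_0,u_1)=(a,b)$, $(u_8,u_9)=e$, and six new intermediate vertices. Include the arcs $(u_j,u_{j+1})$ and $(u_{j+2},u_j)$. After adding self-arcs, we obtain a strongly connected graph $\mathbb G$.

Suppose that $\mathbb G$ has a rotation. On a directed triangle, the advances sum to $0$ or $1$, so they are all zero or all positive. The triangles $u_ju_{j+1}u_{j+2}$ cover all arcs other than self-arcs, and they are linked by shared arcs. Since the rotation is nonconstant, all of their advances are positive. In particular, so are those on $\mathbb H$.

Conversely, suppose that $\phi$ gives all arcs of $\mathbb H$ advances in $(0,1/2)$. Set $\phi(a)=0$ and $\phi(b)=1/3$. In each sequence, let $\delta_j$ denote the advance of $(u_j,u_{j+1})$. Choose $\delta_7\in(1/4,1/2)$ with $\delta_7+\delta_8>1/2$. Then choose $\delta_1,\dots,\delta_6\in(1/4,1/2)$ so that $\delta_0+\dots+\delta_7=\phi(u_8)$ modulo $1$. This is possible because the sum of these six numbers ranges over $(3/2,3)$. Each arc $(u_{j+2},u_j)$ has advance $1-\delta_j-\delta_{j+1}\in(0,1/2)$. Thus $\phi$ extends to a rotation of $\mathbb G$. ■

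### B. Contraction Without Constraints

The next lemma is the key technical result. Let $\operatorname{osc}(t)$ be the difference between the largest and smallest scalar way-points with labels in $L(t)$.

**Lemma 2:** Let $\mathbb G$ be strongly connected. Give the labels in $L(s_r)$ arbitrary real values, and generate later way-points by (1)–(2) without projection. Then
$$\operatorname{osc}(s_{r+K})\le(1-\epsilon)\operatorname{osc}(s_r),\qquad \epsilon=\beta^{2\Lambda}/3,$$
in each of the following cases.

(a) $\mathbb G$ is interlocked, $K=2m^4+3$, and $\Lambda=4m^7$.

(b) All event gaps lie in $[1,\Gamma]$, $K=2m+3$, and $\Lambda=m+2m\lceil\Gamma\rceil$.

**Proof:** Renumber the rounds so that $r=0$. The claim is trivial if $\operatorname{osc}(s_0)=0$, so normalize the extreme initial values to $0$ and $1$. All later values lie in $[0,1]$. Suppose that $\operatorname{osc}(s_K)>1-\epsilon$.

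*Step 1: extreme values propagate backward.* For $t_{uk}\le t<t_{u,k+1}$, set
$$y_u(t)=w_{u,k-1},\qquad\rho_u(t)=t_{u,k-1}.$$
Thus $y_u(t)$ is the starting point of the current move, and $\rho_u(t)$ is its date. If $t\ge s_j$ with $j\ge2$, then $\rho_u(t)>s_{j-2}$.

Let $c\in\{0,1\}$. For $t\ge s_1$, the self-weight in (1) gives $|w_{uk}-c|\ge\beta|y_u(t)-c|$. Hence $|x_u(t)-c|\ge\beta|y_u(t)-c|$ as well. For $t\ge s_3$ and $v\in\mathcal N_u$, it follows that
$$|y_u(t)-c|\ge\beta\,|x_v(\rho_u(t))-c|\ge\beta^2\,|y_v(\rho_u(t))-c| .$$

For $0\le\ell\le\Lambda$, say that $u$ *shows color $c$ on level $\ell$* at time $t$ if $|y_u(t)-c|\le\epsilon\beta^{-2\ell}$. These thresholds are at most $1/3$, so an agent never shows both colors at once. We have proved the following.

**(P)** Let $t\ge s_3$ and $\ell<\Lambda$. If $u$ shows $c$ on level $\ell$ at time $t$, then on level $\ell+1$, agent $u$ shows $c$ throughout $[\rho_u(t),t]$, and every $v\in\mathcal N_u$ shows $c$ at time $\rho_u(t)$.

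The convex hull of the current way-points can only shrink. Therefore, at every time in $[s_1,s_K]$, each color is shown by some agent on level $1$.

Set $\sigma_i=s_{3+2mi}$, and divide $(s_3,s_K]$ into the windows $W_i=(\sigma_{i-1},\sigma_i]$. Start at $\sigma_i$ and apply (P) along paths of length at most $m-1$. This shows that *every agent shows both colors on level $m$ in every window*.

In case (b), an agent has at most $2m\lceil\Gamma\rceil$ events in $W_1$. Applying (P) with $v=u$ at most that many times carries its later color back to a time at which it shows the other color. This contradiction proves (b). From now on we treat case (a), in which there are $m^3$ windows.

*Step 2: colors alternate only boundedly often.* Let $\ell\le\Lambda-m$ and $j\ge3$. Suppose that $u$ shows alternating colors on level $\ell$ at times $t_1<\dots<t_q$ in $[s_j,s_{j+1})$. By (P), we have $t_{a-1}<\rho_u(t_a)<t_a$ for $a\ge2$. So each $v\in\mathcal N_u$ shows $q-1$ alternating colors in the same interval, on level $\ell+1$.

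Repeat this at most $m-1$ times to reach a slow agent of round $j+1$. Its function $y$ is constant on $[s_j,s_{j+1})$. Hence $q\le m$.

*Step 3: stable levels.* The *word* of $u$ in $W_i$ on level $\ell$ is the sequence of colors it shows there, with consecutive repetitions deleted. By Step 2, this word has length at most $2m^2+1\le3m^2$ when $\ell\le\Lambda-m$. It is a subsequence of the word on any higher level.

The total length over all agents and windows is therefore nondecreasing in $\ell$. For $m\le\ell\le\Lambda-m$, it lies between $1$ and $3m^6$. It must agree at two consecutive members of the list $m,2m,\dots,(3m^6+1)m$. Thus there is an $\ell_0\ge m$ such that every word is the same on all levels $\ell_0,\dots,\ell_0+m$. We use only these levels below.

Let $c_u(i)$ be the last letter of the word of $u$ in $W_i$. For $i\ge2$, let $\nu_u(i)\ge1$ be the number of color changes in the sequence formed by $c_u(i-1)$ followed by that word.

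*Step 4: a window in which no change is missed.* Fix $v\in\mathcal N_u\setminus\{u\}$, and set $d_{uv}(i)=|c_u(i)-c_v(i)|$. Let $t_1<\dots<t_q$, with $q=\nu_u(i)$, be the times of the color changes of $u$ in $W_i$ on level $\ell_0$.

On level $\ell_0+1$, agent $u$ does not show $1-c_u(i-1)$ at time $\sigma_{i-1}$. So (P) gives
$$\sigma_{i-1}<\rho_u(t_1)<\dots<\rho_u(t_q)<\sigma_i .$$
At these times, $v$ shows alternating colors that begin with $1-c_u(i-1)$ and end with $c_u(i)$. Therefore
$$\nu_v(i)\ge\big(1-d_{uv}(i-1)\big)+(q-1)+d_{uv}(i),$$
that is,
$$e_{uv}(i):=\nu_v(i)-\nu_u(i)+d_{uv}(i-1)-d_{uv}(i)\ge0.\tag{5}$$

Sum (5) over a simple directed cycle and over $2\le i\le m^3$. The $\nu$ terms cancel and the $d$ terms telescope, so the sum is at most $m$. Every arc lies on such a cycle. Hence each of the at most $m(m-1)$ arcs has $e_{uv}(i)>0$ for at most $m$ values of $i$. Since $m^2(m-1)<m^3-1$, there is an $i\ge2$ for which all $e_{uv}(i)$ vanish. Fix this $i$.

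*Step 5: a cut that is not locked.* Let $S=\{u:c_u(i-1)=1\}$. This is a cut, because both colors are shown at time $\sigma_{i-1}$.

Let $\tau_u(\ell)$ be the first time in $W_i$ at which $u$ shows $1-c_u(i-1)$ on level $\ell$. It exists because $y_u$ is a right-continuous step function and $u$ does not show that color at $\sigma_{i-1}$. It is nonincreasing in $\ell$.

Let $v\in\mathcal N_u$. If $u$ and $v$ are on the same side of the cut, then (P) gives $\rho_u(\tau_u(\ell))>\sigma_{i-1}$ and
$$\tau_v(\ell+1)\le\tau_u(\ell),\qquad\ell_0\le\ell<\ell_0+m.\tag{6}$$
If they are on opposite sides, then
$$\tau_u(\ell_0+1)\le\rho_u(\tau_u(\ell_0))<\tau_v(\ell_0+m).\tag{7}$$
The first inequality follows from (P). If the second failed, $v$ would leave its color $c_v(i-1)=1-c_u(i-1)$ and return to it by the time $\rho_u(t_1)$ of Step 4. These two changes were not counted there, so we would have $e_{uv}(i)\ge2$.

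Suppose that a simple cycle of $\mathbb G^S$ has crossing arcs $(u_1,v_1),\dots,(u_q,v_q)$, in this order, and set $u_{q+1}=u_1$. These arcs have been reversed, so $v_a\in\mathcal N_{u_a}$. The path from $v_a$ to $u_{a+1}$ consists of at most $m-1$ noncrossing arcs of $\mathbb G$. By (7) and (6),
$$\tau_{u_a}(\ell_0+1)<\tau_{v_a}(\ell_0+m)\le\tau_{u_{a+1}}(\ell_0+1).$$
This cannot hold all the way around the cycle. Hence $S$ is not locked, which contradicts the hypothesis. ■

### C. A Backward Markov Chain

By (2), the average in (1) for a label with date $t>s_0$ is a convex combination of way-points with earlier dates. Use its coefficients as the transition probabilities of a Markov chain on labels. A label of agent $i$ then moves to a label of agent $j$ with probability $a_{ij}(t)$. For $j=i$, the move is from $(i,k)$ to $(i,k-1)$.

A step from date $t$ leads to a label $(j,k)$ with $t_{jk}<t\le t_{j,k+2}$. The chain has the following properties.

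- **(B1)** Started in $L(s_{r+K})$ and stopped at its first label with date at most $s_r$, the chain ends in $L(s_r)$. If $2q+2\le K$, its date still exceeds $s_r$ after $q$ steps, because each step goes back at most two rounds.
- **(B2)** If $\mathbb G$ is strongly connected, the expected number of visited labels with dates in any one round is at most $m\beta^{-m}$. Indeed, the chain has left the round as soon as a step takes it to a slow agent of that round. From any label, this happens within $m$ steps with probability at least $\beta^m$.

Let $Z_0,\dots,Z_N$ be the way-points visited by the stopped chain in (B1). If arbitrary values are assigned to $L(s_r)$, the expected terminal value, as a function of the starting label, obeys the linear recursion of Lemma 2.

**Lemma 3:** Suppose that there are $K$, $M\ge1$, and $p\in(0,1]$ such that, for every $r$ and every start in $L(s_{r+K})$:

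(i) the linear recursion satisfies $\operatorname{osc}(s_{r+K})\le\operatorname{osc}(s_r)/4$ for all initial values;

(ii) $EN\le M$;

(iii) for each component $C_{ih}$, the probability that some $Z_k$ lies in $C_{ih}$ is at least $p$.

Then $V(t)\to0$, whatever the way-points with labels in $L(s_0)$. Under (3), inequality (4) holds with $K_0=128KM/p^2$.

**Proof:** Fix $z\in C$, and let $R_r=\max_{\alpha\in L(s_r)}\|w_\alpha-z\|$. Start the chain at a way-point $x$ that attains $R_{r+K}$, and set $g=R_r^2-R_{r+K}^2$. Lemma 1 gives
$$E\sum_{k<N}\|Z_{k+1}-Z_k\|^2\le E\|Z_N-z\|^2-\|x-z\|^2\le g .$$
By the Cauchy–Schwarz inequality and (ii), the expected length of the path is at most $\sqrt{Mg}$. Together with (iii), this yields
$$E\|Z_N-x\|\le\sqrt{Mg},\qquad \max_{i,h}d(x,C_{ih})\le\sqrt{Mg}/p.\tag{8}$$

Let $\bar z=P_C[x]$. The function $\alpha\mapsto\|w_\alpha-\bar z\|$ has oscillation at most $2R_r$ on $L(s_r)$. For any $\alpha\in L(s_{r+K})$, Lemma 1 and (i) give
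$$\|w_\alpha-\bar z\|\le E_\alpha\|Z_N-\bar z\|\le E\|Z_N-\bar z\|+R_r/2,$$
where $E_\alpha$ refers to the chain started at $\alpha$. Hence
$$V(s_{r+K})\le R_r/2+\sqrt{Mg}+d(x,C).\tag{9}$$

Let $r\to\infty$. Then $g\to0$. The points $x$ are bounded, and by (8) their accumulation points lie in $C$, so $d(x,C)\to0$. Thus $\lim V\le\frac12\lim_rR_r$. The infimum of $\lim_rR_r$ over $z\in C$ equals $\lim V$. Therefore $\lim V=0$.

For the rate, choose $z$ so that $R_r=V(s_r)$, and set $\gamma=p^2/(64\kappa^2M)$. If $g\le\gamma R_r^2$, then (3), (8), and (9) give $V(s_{r+K})\le3R_r/4$. Otherwise, $V(s_{r+K})^2\le R_r^2-g\le(1-\gamma)R_r^2$. In both cases, $V(s_{r+K})^2\le(1-\gamma)V(s_r)^2$, and (4) follows. ■

### D. Rotating Schedules

Let $\mathbb G$ be strongly connected with a rotation $\phi$. For a parameter $\theta\ge0$, give agent $u$ the *nominal heading* $1$ if $\theta-\phi(u)\in[0,1/2)$ modulo $1$, and $0$ otherwise.

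As $\theta$ increases from $0$, the level sets of $\phi$ change their nominal headings. List these changes in order, breaking ties in a fixed way. In *stage* $k$, a level set $U_k\ne[m]$ changes to the value $c_k$. The stages have two properties.

- **(C1)** Every agent outside $U_k$ that is sensed by a member of $U_k$ has nominal heading $c_k$ during stage $k$. This holds because the corresponding arc has advance in $(0,1/2)$. At least one such agent exists, by strong connectivity.
- **(C2)** In any $2m$ consecutive stages, every agent changes both to $0$ and to $1$.

A *rotating schedule* starts from the nominal headings at $\theta=0$, with all $C_i=[0,1]$. Stage $k$ lasts $b_k\ge1$ unit time slots. At the start of each slot, exactly the members of $U_k$ have an event. They move linearly to their way-points during the slot, while all other agents rest.

By (C2), the time $s_r$ occurs no later than stage $2m(r+1)$. Since $U_k\ne[m]$, no stage contains two of the times $s_r$. So the events of round $r$ belong to stages $k\ge r$.

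Run algorithm (1) on this schedule, and let $D_k$ be the largest deviation from the nominal headings after stage $k$. The projections are inactive. After the stage, the heading of a member of $U_k$ is the expected old heading at the end of a walk that follows the weights for $b_k$ steps and stops on leaving $U_k$. In any $m$ steps, this walk leaves $U_k$ with probability at least $\beta^m$. By (C1),
$$D_k\le D_{k-1}+(1-\beta^m)^{\lfloor b_k/m\rfloor},\qquad D_0=0.\tag{10}$$

### E. Proofs of the Main Theorems

**Proof of Theorem 1:** (a) Iterating Lemma 2(a) gives condition (i) of Lemma 3 for some $K\ge2(m+T)$ that depends only on $m$, $\beta$, and $T$. By (B2), condition (ii) holds with $M=Km\beta^{-m}$.

With probability at least $p=\beta^{m+T}$, the chain follows a shortest path to a prescribed agent and then takes $T-1$ self-arcs. By (B1), it has not yet stopped. It has then visited $T$ consecutive way-points of that agent, and so a point in each of the agent's components. This is condition (iii), and Lemma 3 applies.

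(b) If $\mathbb G$ is not strongly connected, some nonempty proper set $U$ of agents senses nobody outside $U$. Start its members at $0$ with interval $[0,1]$, and give the other agents the interval $\{1\}$ and the initial heading $1$. No consensus is reached.

Otherwise, Proposition 1 gives a rotation. Choose the $b_k$ so that the increments in (10) sum to at most $1/4$. By (C2), every heading is at most $1/4$ at arbitrarily late times, and at least $3/4$ at arbitrarily late times. ■

**Proof of Corollary 1:** For sufficiency, apply Theorem 1(a) with all $C_i=\mathbb R$ and with moves completed within one time slot. For necessity, note that a rotating schedule is an iteration of the stated form. ■

**Proof of Theorem 2:** Part (a) is Theorem 1(a) with $\kappa=1$.

(b) For the upper bound, repeat the proof of Theorem 1(a) using Lemma 2(b). Then $K$, $M$, and $K_0$ are all $e^{O(\Gamma)}$.

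For the lower bound, use a rotating schedule with $b_k=b=\lfloor\Gamma/(2m)\rfloor$. Its event gaps lie in $[1,\Gamma]$. By (10), we have $D_k\le1/8$ for all
$$k\le k^*=\big\lfloor(1-\beta^m)^{-\lfloor b/m\rfloor}/8\big\rfloor .$$
By (C2), $V\ge3/8$ up to stage $k^*-2m$, while $V(s_0)\le1/2$. Hence $\mathcal K(\Gamma)\ge k^*/(2m)-3$, which is exponential in $\Gamma$.

(c) The agents visited by the backward chain now form a reversible random walk. Its expected hitting times $H(u,v)$ are at most $m^3$, because the commute time across an edge is at most $\sum_i|\mathcal N_i|\le m^2$.

We use the meeting-time argument of Coppersmith, Tetali, and Winkler [19]. For a reversible walk, the sum of the hitting times around a triangle is the same in both directions. Hence
$$\Phi(u,v)=H(u,v)+H(v,1)-H(1,v)$$
is symmetric. While $u\ne v$, moving either walker lowers $\Phi$ by one in expectation. Since $-m^3\le\Phi\le2m^3$, two walkers meet after at most $3m^3$ moves in expectation, however the next mover is chosen from the past.

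Start two backward chains in $L(s_{r+K_1})$, where $K_1=12m^3+6$. Always advance one whose date is latest. If $t$ is that latest date, then both current labels $(v,k)$ satisfy $t_{v,k+2}\ge t$. This holds initially and is preserved by each step. So when the two labels belong to the same agent, their indices differ by at most two. Self-arcs then bring the later label to the earlier one with probability at least $m^{-2}$.

By Markov's inequality and (B1), the chains can thus be coupled to coincide before stopping with probability at least $1/(2m^2)$. Condition (i) of Lemma 3 follows with $K=3m^2K_1=O(m^5)$. The argument for (B2), with the hitting-time bound, gives $M=K(m^3+1)=O(m^8)$. Any given agent is visited within $2m^3$ steps with probability at least $p=1/2$. Hence $K_0=O(m^{13})$. ■

**Proof of Theorem 4:** Suppose that (a) holds. Then (d) follows from (4).

To prove (b), take $r$ so large that the intervals are fixed from $s_r$ on. Compare the actual trajectory with its error-free continuation from $s_r$, using the same events and the same $\mu_i$. By Lemma 3, the continuation converges to a consensus in $C$. Projections are nonexpansive, so the difference between corresponding way-points is at most the expected sum of the errors along the backward chain. By (B2), this is at most $m\beta^{-m}\sum_{j>r}\eta_j$, which tends to zero as $r\to\infty$. This proves (b), and (b) implies (c).

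Now suppose that (a) fails. If $\mathbb G$ is not strongly connected, take $U$ as in the proof of Theorem 1(b), with intervals $[0,1]$. Its members make the same observations whether all other agents have the interval $\{0\}$ or the interval $\{1\}$. No algorithm succeeds in both cases. We may therefore assume that rotating schedules exist.

*Failure of (c).* Suppose that some algorithm is robust. We build a rotating schedule stage by stage. During stage $k$, every measurement that a member of $U_k$ makes of an agent outside $U_k$ reads exactly $c_k$. All other measurements are exact.

We claim that the members of $U_k$ would converge to $c_k$ if stage $k$ continued forever. Consider a second execution with the same past. At the start of the stage, the intervals of the outside agents sensed by $U_k$ shrink to $\{c_k\}$. From then on, all agents have an event in every slot and complete their moves within it.

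The agents whose intervals have shrunk reach $c_k$ after one slot and stay there. In the first slot, let the members of $U_k$ measure them as $c_k$. This second execution has only finitely many errors, so robustness forces convergence to $c_k$. The members of $U_k$ make the same observations in both executions, which proves the claim.

We can therefore end stage $k$ when all members of $U_k$ are within $2^{-k-2}$ of $c_k$. By (C1) and (C2), the errors in stage $k$ are at most $2^{2m-k-2}$. So the errors in round $r$ are at most $2^{2m-r-2}$, which is summable. The intervals in this execution never change, yet no heading converges. This contradicts robustness.

*Failure of (d).* Suppose that a continuous memoryless rule is uniformly convergent with constant $K$. Starting from the exact nominal configuration before stage $k$, repeated updates of $U_k$ converge to the nominal configuration after it. This follows by comparison with the instance in which the outside agents sensed by $U_k$ have the fixed interval $\{c_k\}$.

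Set $k^*=2m(K+2)$ and $\delta_{k^*}=1/8$, and work backward. Given $\delta_k$, choose $b_k$ so that stage $k$ takes the preceding nominal configuration to within $\delta_k/2$ of the next one. By continuity, there is a $\delta_{k-1}\in(0,1/8]$ such that an initial deviation of at most $\delta_{k-1}$ leaves a final deviation of at most $\delta_k$.

Run these $k^*$ stages and then continue arbitrarily. The last $2m$ of the stages come after $s_K$, and during them every heading takes a value at most $1/8$ and a value at least $7/8$. This contradicts the choice of $K$. ■

**Remark 1:** The proof of Theorem 1(a) uses only the lower bounds on the weights of the arcs of $\mathbb G$. It therefore also covers time-varying sensing graphs that always contain a fixed interlocked graph, with arbitrary nonnegative weights on the additional arcs.

## VI. CONCLUDING REMARKS

For a fixed sensing graph, one cut condition decides whether constrained flocking tolerates arbitrary clocks. The same condition separates clock-independent convergence from exponential slowdown, and it determines when any deterministic algorithm can be robust in the sense of Section IV. The constants in the rate bounds have not been optimized. Two questions remain open: the exact condition for switching graphs with no common interlocked subgraph, and the power of discontinuous rules, or rules with memory, when sensing is exact and constraints never change.

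## REFERENCES

[1] J. Liu, A. Nedić, and T. Başar, "Complex constrained consensus," *Proc. 53rd IEEE Conf. Decision and Control*, 2014.

[2] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Automat. Control*, vol. 55, 2010.

[3] A. Nedić and J. Liu, "On convergence rate of weighted-averaging dynamics for consensus problems," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[4] D. Fullmer and A. S. Morse, "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[5] A. V. Proskurnikov, G. C. Calafiore, and M. Cao, "Recurrent averaging inequalities in multi-agent control and social dynamics modeling," *Annual Reviews in Control*, vol. 49, 2020.

[6] M. Cao, A. S. Morse, and B. D. O. Anderson, "Agreeing asynchronously," *IEEE Trans. Automat. Control*, vol. 53, 2008.

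[7] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[8] B. Lubachevsky and D. Mitra, "A chaotic asynchronous algorithm for computing the fixed point of a nonnegative matrix of unit spectral radius," *J. ACM*, vol. 33, 1986.

[9] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[10] V. D. Blondel, J. M. Hendrickx, A. Olshevsky, and J. N. Tsitsiklis, "Convergence in multiagent coordination, consensus, and flocking," *Proc. 44th IEEE Conf. Decision and Control*, 2005.

[11] L. Moreau, "Stability of multiagent systems with time-dependent communication links," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[12] R. Cohen and D. Peleg, "Convergence properties of the gravitational algorithm in asynchronous robot systems," *SIAM J. Comput.*, vol. 34, 2005.

[13] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automat. Control*, vol. 58, 2013.

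[14] D. Kirkpatrick, I. Kostitsyna, A. Navarra, G. Prencipe, and N. Santoro, "Separating bounded and unbounded asynchrony for autonomous robots: Point convergence with limited visibility," *Proc. ACM Symp. Principles of Distributed Computing*, 2021.

[15] J. Mallet-Paret and H. L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," *J. Dynam. Differential Equations*, vol. 2, 1990.

[16] M. J. Fischer, N. A. Lynch, and M. S. Paterson, "Impossibility of distributed consensus with one faulty process," *J. ACM*, vol. 32, 1985.

[17] V. D. Blondel and A. Olshevsky, "How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard," *SIAM J. Control Optim.*, vol. 52, 2014.

[18] W. F. Klostermeyer, "Pushing vertices and orienting edges," *Ars Combin.*, vol. 51, 1999.

[19] D. Coppersmith, P. Tetali, and P. Winkler, "Collisions among random walks on a graph," *SIAM J. Discrete Math.*, vol. 6, 1993.
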